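# The Exact Worst-Case Price of Decentralization in Static Energy-Delay Power Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine how closely decentralized power control can approach the centralized optimum, in the worst case over interference networks with static gains and static operating powers. Each link needs a minimum signal-to-interference-plus-noise ratio (SINR) and has a general cost satisfying mild regularity conditions, such as energy per bit plus queueing delay. The best ratio to the optimal total cost attainable by a deterministic protocol using SINR feedback is given by a single-link formula. One local power cap attains this ratio, and does so for all links simultaneously. If costs are convex in logarithmic variables and the interference level is unrestricted, neither randomization nor any fixed number of message-passing rounds improves it. For energy-delay costs with exponential or Shannon efficiency functions, queue stability as the only constraint, and circuit power at most the delay weight, the ratio is exactly $(1+\sqrt\kappa)^2$, where $\kappa$ is an explicit link parameter. A linear iteration attains this value, and any smaller constant requires a number of message rounds linear in the network size, even on a line. The lower bounds use networks with one-way couplings.

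## I. INTRODUCTION

Dense wireless networks must spend little energy per bit, keep queues short, and operate with little coordination. These requirements conflict. A transmitter shortens its queue by raising its SINR above the level needed for stability. This raises the interference at other receivers, whose transmitters respond in turn. A central controller can account for the whole cascade, whereas a link sees only its own SINR. It is therefore natural to ask how much of the gap between distributed and centralized power control is unavoidable, and which distributed algorithm makes it smallest.

### A. Literature review

Energy-efficient power control is commonly modeled as a non-cooperative game, whose Nash equilibrium (NE) is known to be inefficient [1]. Delay and rate requirements were incorporated in [2], [3]. Our starting point is the work of Zappone, Sanguinetti and Debbah [4], where each link minimizes a weighted sum of delay and energy per bit. They give conditions for convergence to a unique NE, compare it numerically with a centralized local search, and leave general combinations of the two metrics for future work. They do not bound the gap to the optimum.

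When the only goal is to meet SINR targets with minimum power, the Foschini–Miljanic iteration has no gap [5], [6]. Multiplicative SINR margins and their energy cost are studied in [7]. For suitable utilities, the optimum can be reached by repeatedly exchanging interference prices [8].

Less is known about limits that apply to every algorithm. Zhang *et al.* [9] ask whether the inefficiency of distributed power control comes from poor design or from missing information. They characterize the achievable utilities for i.i.d. channel states and memoryless observations that do not depend on the transmit powers. Halldórsson and Tonoyan [10] determine the order of the loss in scheduling length when powers depend only on link lengths. Neither model covers closed-loop SINR feedback.

We borrow the competitive analysis of distributed decisions from [11], and the comparison of locally indistinguishable instances from work such as [12]. A formula independent of topology has a precedent in selfish routing [13]. Optimal local utilities have been derived for discrete resource allocation games [14], [15], where communication is sometimes of no benefit [15]. We are not aware of an earlier exact characterization for energy-delay power control.

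### B. Contributions and outline

All results concern static gains and powers, and links with a minimum SINR.

- For costs satisfying Properties 1–4 below, we find the optimal worst-case ratio $\Gamma^\star$ of deterministic protocols without messages, allowing unlimited memory and feedback. Best response under a local cap attains it (Theorem 1). This includes general regular combinations of energy and delay.
- For costs convex in logarithmic variables, including those of [4] under its uniqueness condition, randomization does not improve $\Gamma^\star$. If the interference level is unrestricted, neither does any fixed number of message rounds (Theorem 1).
- For the two efficiency functions of [4], with only stability constraints and circuit power at most the delay weight, $\Gamma^\star=(1+\sqrt\kappa)^2$. Any smaller constant needs $\Omega(K)$ rounds on lines of at most $K$ links (Theorem 2).
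- Without power limits, we find the exact price of anarchy of the game in [4]. It can be infinite while $\Gamma^\star$ is finite (Proposition 2).

Section II introduces the model. Section III states the general result and develops the algorithm. Section IV evaluates the gap for energy-delay costs, and Section V concludes. The longer proofs are in the Appendices.

## II. SYSTEM MODEL

Consider $K$ links with powers $\mathbf p=(p_1,\dots,p_K)$. As in [4], the interference plus noise and the SINR of link $k$ are
$$\omega_k(\mathbf p)=\sigma_k^2+\sum_{j\ne k}\beta_{k,j}p_j,\qquad \gamma_k=\frac{\alpha_kp_k}{\phi_kp_k+\omega_k},\tag{1}$$
with $\sigma_k^2,\alpha_k>0$ and $\phi_k,\beta_{k,j}\ge0$. We set $\beta_{k,k}=0$. A link recovers $\omega_k$ from its own SINR. We drop the index when discussing one link. Vector inequalities are componentwise.

### A. Metrics

A *type* is a tuple $\tau=(\sigma^2,a,W,c)$. Here $a>0$ is the required ratio of power to interference, and $W\in(\sigma^2,\infty]$ is the interference level for which the link is designed. The cost $c:[0,\infty)\times[\sigma^2,\infty)\to(0,\infty]$ has the following properties.

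1. $c(p,\omega)=\infty$ if $p<a\omega$, and $c(p,\omega)<\infty$ if $a\omega<p<aW$.
2. $c$ is lower semicontinuous, and nondecreasing in $\omega$.
3. $c(p,\sigma^2)\to\infty$ as $p\to\infty$.
4. $U(\omega)=\min_p c(p,\omega)$ is continuous on $[\sigma^2,W)$.

Properties 1–3 imply that this minimum exists, is nondecreasing, and tends to infinity with $\omega$. We call $c$ *geometrically convex* if $c(e^\xi,e^\zeta)$ is convex in $(\xi,\zeta)$, a standard notion in power control [16].

The main example is the cost of [4], with the data rate normalized to one:
$$c(p,\omega)=\frac{\rho}{S(\gamma)-\lambda}+\frac{p+P_C}{S(\gamma)}.\tag{2}$$
We set it to $\infty$ unless $S(\gamma)>\lambda$, $S(\gamma)\ge\theta$ and $p\le P_{\max}$. The parameters are the delay weight $\rho>0$, arrival rate $\lambda>0$, circuit power $P_C\ge0$, quality-of-service level $\theta\ge\lambda$, and power limit $P_{\max}\le\infty$. The choice $\theta=\lambda$ imposes queue stability only.

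The efficiency function $S$ is continuously differentiable, increasing and strictly concave, with $S(0)=0$ and $S(\gamma)/\gamma\to0$ at infinity. We also assume that $\gamma S'(\gamma)/S(\gamma)$ is nonincreasing, which is condition (19) of [4]. Both
$$S(\gamma)=1-e^{-\delta\gamma}\qquad\text{and}\qquad S(\gamma)=B\ln(1+\gamma),\qquad \delta,B>0,\tag{3}$$
qualify.

Write $S(\gamma)=s(p/\omega)$, where $s(x)=S(\alpha x/(1+\phi x))$ inherits all these properties. We assume $\sup s>\theta$ and put $a=s^{-1}(\theta)$. With any $W\in(\sigma^2,P_{\max}/a]$ this defines an *energy-delay type*. Properties 1–3 are immediate and make $U$ lower semicontinuous. It is also upper semicontinuous on $[\sigma^2,W)$, since its value is approached by powers $p>a\omega$, at which $c(p,\cdot)$ is continuous.

*Remark 1:* The same verification applies if the sum in (2) is replaced by any positive, continuous, nondecreasing function of its two terms that diverges with either of them.

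### B. Feasibility

Fix a nonempty family $\mathcal T$ of types. All networks below have types in $\mathcal T$. Let $\mathbf A=[a_k\beta_{k,j}]$ and $\mathbf u=[a_k\sigma_k^2]$. When $\mathbf A$ has spectral radius below one, define
$$\mathbf p^0=(\mathbf I-\mathbf A)^{-1}\mathbf u,\qquad w_k=\omega_k(\mathbf p^0),$$
so that $p_k^0=a_kw_k$. The network is *admissible* if, in addition, $w_k<W_k$ for every $k$. We write
$$I_k(r,w)=\sigma_k^2+r(w-\sigma_k^2),\qquad\text{so that}\qquad \omega_k(r\mathbf p^0)=I_k(r,w_k).\tag{4}$$

*Lemma 1:* If all costs are finite at $\mathbf p$, then $\mathbf A$ has spectral radius below one, $\mathbf p\ge\mathbf p^0$, and $c_k\ge U_k(w_k)$ for all $k$. In an admissible network, all costs are finite at $r\mathbf p^0$ for $1<r<\min_kW_k/w_k$.

*Proof:* Finite costs give $\mathbf p\ge\mathbf A\mathbf p+\mathbf u$ with $\mathbf u>0$. Iterating shows that $\sum_{n\ge0}\mathbf A^n\mathbf u$ converges and is at most $\mathbf p$. This gives the first two claims, and the third follows from $\omega_k(\mathbf p)\ge w_k$. Finally, $a_kI_k(r,w_k)<ra_kw_k<a_kW_k$. ∎

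Thus, when all $W_k=\infty$, a network is admissible exactly when it is feasible.

### C. Decentralized protocols

Links carry distinct integer labels. The *data* of a link are its label, its type, and the labels and gains of its interferers. Draw an arc $j\to k$ whenever $\beta_{k,j}>0$. The *$h$-view* of link $k$ consists of the data of all links from which $k$ can be reached by a walk traversing at most $h$ arcs backward. Forward arcs are unlimited.

*Definition 1:* A protocol is *$h$-local* if the operating power of each link is a function of its label and its $h$-view. A randomized protocol may also use a shared random seed, independent of the network.

An SINR measurement carries information only forward along arcs. Hence every algorithm driven by each link's own SINR is $0$-local, whatever its memory, probing strategy and training time. If neighbors also exchange arbitrary messages in both directions during $h$ synchronous rounds, the algorithm is $h$-local. Iterative algorithms are evaluated at their limit.

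The *ratio* of a protocol is the supremum over admissible networks of
$$\frac{\mathbb E\sum_kc_k}{\mathrm{OPT}},\qquad \mathrm{OPT}=\min_{\mathbf p}\sum_kc_k\big(p_k,\omega_k(\mathbf p)\big).$$

## III. DISTRIBUTED POWER CONTROL

### A. Game formulation

For $r\ge1$, let $\mathcal G(r)$ be the generalized game in which each link minimizes its own cost subject to the cap
$$p_k\le a_k\big(\omega_k+(r-1)\sigma_k^2\big).\tag{5}$$
The margin allowed above the required power is proportional to the noise, and does not grow with the interference. Define
$$V_\tau(r,w)=\min_{p\le raw}c\big(p,I(r,w)\big),\qquad 
\Gamma(r)=\sup_{\tau\in\mathcal T}\ \sup_{\sigma^2\le w<W}\frac{V_\tau(r,w)}{U_\tau(w)},\qquad 
\Gamma^\star=\inf_{r\ge1}\Gamma(r).\tag{6}$$
These quantities involve one link at a time.

**Theorem 1:** Let $\mathcal T$ be any family of types satisfying Properties 1–4.

(a) If $\Gamma^\star<\infty$, the infimum in (6) is attained at some $r^\star$. There is a deterministic protocol, using only $r^\star$ and each link's own type and SINR, such that in every admissible network
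$$c_k\le\Gamma^\star U_k(w_k)\quad\text{for all }k.\tag{7}$$
Its ratio is at most $\Gamma^\star$. Every NE of $\mathcal G(r^\star)$ also satisfies (7).

(b) Every deterministic $0$-local protocol has ratio at least $\Gamma^\star$.

(c) If all costs are geometrically convex, every randomized $0$-local protocol has ratio at least $\Gamma^\star$. If, moreover, some type has $W=\infty$, this holds for every randomized $h$-local protocol and every finite $h$.

By Lemma 1, (7) places each link within a factor $\Gamma^\star$ of its cost under *every* feasible allocation. The same operating point therefore approximates all weighted sums of costs, and the maximum cost, within this factor.

### B. Analysis of $\mathcal G(r)$

*Proof of Theorem 1(a):* By compactness and Property 2, each $V_\tau(\cdot,w)$ is lower semicontinuous, and hence so is $\Gamma$. For $w>\sigma^2$ we have $V_\tau(r,w)\ge U_\tau(I(r,w))\to\infty$ as $r\to\infty$. Thus a minimizer $r=r^\star$ exists.

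The protocol first runs the iteration $p_k\leftarrow a_k\omega_k$ of [5] from $\mathbf u$. The powers increase to $\mathbf p^0$, so link $k$ learns $w_k$. It then transmits a minimizer in the definition of $V_k(r,w_k)$. The resulting vector is at most $r\mathbf p^0$. Hence $\omega_k\le I_k(r,w_k)$ and $c_k\le V_k(r,w_k)$, which gives (7). Lemma 1 then bounds the ratio.

At an NE, (5) gives $\mathbf p\le\mathbf A\mathbf p+r\mathbf u$, so again $\mathbf p\le r\mathbf p^0$. Thus $\omega_k=I_k(r,v_k)$ for some $v_k\in[\sigma_k^2,w_k]$. The cap equals $ra_kv_k$, and therefore
$$c_k=V_k(r,v_k)\le\Gamma(r)U_k(v_k)\le\Gamma(r)U_k(w_k).\qquad∎$$

### C. Optimality among all protocols

A *layered network* has stages $i=1,\dots,n$. Stage $i$ contains $N_i$ links of type $\tau_i$ and has a level $w_i\in[\sigma_i^2,W_i)$, with $w_1=\sigma_1^2$. Each link of stage $i>1$ hears each link of stage $i-1$ with gain
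$$\frac{w_i-\sigma_i^2}{N_{i-1}a_{i-1}w_{i-1}}.$$
All other cross gains vanish. The network is admissible, with $p^0=a_iw_i$ in stage $i$. The interference in that stage is $I_i(\bar r,w_i)$, where $\bar r$ is the mean of $p/p^0$ over the preceding stage. A *chain* is a layered network with all $N_i=1$.

We first show that the factor in (7) cannot be improved, even by a central controller.

*Lemma 2:* For every $0<C<\Gamma^\star$, there is a chain on which no allocation satisfies $c_i\le CU_i(w_i)$ for all $i$.

*Proof:* Call such an allocation *fair*, and suppose every chain has one. For a chain $\mathcal C$, let $m(\mathcal C)\ge1$ be the infimum of $p/p^0$ at its last link over fair allocations. Put $\hat r=\sup_{\mathcal C}m(\mathcal C)$.

Fix any type $\tau$, level $w\in[\sigma^2,W)$ and $\varepsilon>0$. Append the corresponding link to $\mathcal C$, obtaining $\mathcal C'$. Choose a fair allocation of $\mathcal C'$ whose last power satisfies $p\le(m(\mathcal C')+\varepsilon)aw$. Its restriction to $\mathcal C$ is fair, so the last link sees interference at least $I(m(\mathcal C),w)$. Consequently,
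$$c\big(p,I(m(\mathcal C),w)\big)\le CU(w).\tag{8}$$

Apply (8) first with one fixed $\tau$ and $w>\sigma^2$. It bounds $U(I(m(\mathcal C),w))$ uniformly in $\mathcal C$, so $\hat r<\infty$.

Now let $\tau$ and $w$ be arbitrary. Choose chains with $m(\mathcal C)\to\hat r$, and let $\varepsilon\to0$. The powers in (8) have a limit point at most $\hat raw$. Lower semicontinuity gives $V_\tau(\hat r,w)\le CU_\tau(w)$. Hence $\Gamma(\hat r)\le C$, a contradiction. ∎

The next lemma converts this obstruction for individual costs into one for the total cost.

*Lemma 3:* Fix the types and levels of a layered network, and all stage sizes except $N_i$. Suppose all stages after $i$, if any, have $W=\infty$. Then
$$\limsup_{N_i\to\infty}\mathrm{OPT}/N_i\le U_i(w_i).$$

*Proof:* Give earlier stages the powers $rp^0$, with $r>1$ close to one. Let stage $i$ play a best response, at cost $U_i(I_i(r,w_i))$ per link. Give later stages the powers $r'p^0$, where $r'>1$ exceeds the value of $p/p^0$ in stage $i$. By Property 1, the cost outside stage $i$ is finite. It does not depend on $N_i$. Let $N_i\to\infty$ and then $r\downarrow1$, using Property 4. ∎

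*Proof of Theorem 1(b):* Suppose a protocol has ratio $C_0<C<\Gamma^\star$, and take the chain of Lemma 2. We label its links inductively so that the protocol's allocation is fair.

Having labeled links $1,\dots,i-1$, attach $N_i$ freshly labeled links as stage $i$, with no later stages. For large $N_i$, Lemma 3 gives $C_0\mathrm{OPT}\le CN_iU_i(w_i)$. Some link of stage $i$ therefore has cost at most $CU_i(w_i)$. Keep it and delete the others. No remaining $0$-view changes, so no remaining power or cost changes. After the last stage we have a fair allocation, contradicting Lemma 2. ∎

Part (c) needs a different construction, because messages let a link discover that others depend on it. The proof is given in Appendix A.

*Remark 2:* The converses use one-way couplings. They do not exclude better ratios on restricted classes of networks, where, for instance, mutually interfering links may signal through their powers [17].

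*Remark 3:* Formula (6) also accounts for power limits. If an energy-delay type has no headroom, that is, $aW=P_{\max}<\infty$, then letting $w\uparrow W$ gives $\Gamma(r)=\infty$ for all $r>1$. In that case $\Gamma^\star=\Gamma(1)$, which is the guarantee of the iteration in [5].

### D. Distributed implementation

For energy-delay types, no training phase is needed. Let $\nu(x)=xs'(x)/s(x)$, which is nonincreasing and lies in $(0,1)$. Differentiating (2) at $x=p/\omega>s^{-1}(\lambda)$ gives
$$\frac{\partial c}{\partial p}=\frac{1-\nu(x)}{p\,s(x)}\big(p-G(x)\big),\qquad 
G(x)=\frac{\nu(x)}{1-\nu(x)}\left(P_C+\frac{\rho\,s(x)^2}{(s(x)-\lambda)^2}\right).\tag{9}$$
The function $G$ is nonincreasing, and $G(x)/x$ decreases continuously from $\infty$ to $0$. Let $\bar x(\omega)$ solve $G(x)/x=\omega$. Without upper limits on power, the best response is
$$b(\omega)=\max\{a\omega,\ \omega\bar x(\omega)\}.\tag{10}$$
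Since $\bar x$ decreases and $\omega\bar x=G(\bar x)$, the function $b$ is nondecreasing and $b(\omega)/\omega$ is nonincreasing.

---
**Algorithm 1** Capped best response

Start from any positive powers. At each of its updates, link $k$ sets

1. $\omega_k=p_k(\alpha_k/\gamma_k-\phi_k)$;
2. $p_k=\min\big\{P_{\max,k},\ b_k(\omega_k),\ a_k(\omega_k+(r^\star-1)\sigma_k^2)\big\}$.

---

Only the last term of the minimum distinguishes this from the algorithm of [4].

*Proposition 1:* Energy-delay types are geometrically convex. If $\mathcal T$ consists of such types and $\Gamma^\star<\infty$, then in every admissible network $\mathcal G(r^\star)$ has a unique NE. Algorithm 1 converges to it under synchronous or totally asynchronous updates, and has ratio exactly $\Gamma^\star$.

*Proof:* See Appendix B. ∎

## IV. GAP TO CENTRALIZED POWER CONTROL

### A. Closed form and number of message rounds

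For an energy-delay type, put $\gamma_0=S^{-1}(\lambda)$ and
$$\kappa_\tau=\frac{\rho\lambda\alpha}{\sigma^2\gamma_0^2S'(\gamma_0)}.\tag{11}$$
This dimensionless number compares the delay weight with the power needed to overcome noise.

**Theorem 2:** Let $\mathcal T$ consist of energy-delay types with $S$ as in (3), $\theta=\lambda$, $P_{\max}=W=\infty$ and $P_C\le\rho$. Suppose $\kappa=\sup_\tau\kappa_\tau<\infty$. Then
$$\Gamma^\star=(1+\sqrt\kappa)^2.$$

(a) In every admissible network, the linear iteration
$$p_k\leftarrow a_k\big(\omega_k+\sqrt{\kappa_k}\,\sigma_k^2\big)\tag{12}$$
converges to powers with $c_k\le(1+\sqrt\kappa)^2U_k(w_k)$ for all $k$.

(b) For every $C<(1+\sqrt\kappa)^2$ there is $\eta>0$, depending only on $C$ and $\mathcal T$, with the following property. Any randomized $h$-local protocol with ratio at most $C$ on chains of at most $K$ links has $h\ge\eta K-1$.

*Proof:* Parts (a) and (b) are proved in Appendices C and D. Together with Theorem 1(a) and (b), they identify $\Gamma^\star$. ∎

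The order of growth in (b) is optimal. With $h=K$, every link knows its connected component and can compute the centralized optimum. With $o(K)$ rounds, the asymptotic guarantee is no better than that of (12), which uses neither messages nor a shared design constant.

### B. The uncapped game

The *price of anarchy* of the game in [4] is the supremum of $\sum_kc_k/\mathrm{OPT}$ over admissible networks and their equilibria.

*Proposition 2:* For a family of energy-delay types with $P_{\max}=W=\infty$, the price of anarchy is
$$\Pi=1+\sup_{\tau\in\mathcal T}\ \sup_{\omega\ge\sigma^2}\frac{b(\omega)-a\omega}{a\sigma^2}.\tag{13}$$
Networks of three links approach this value. If some type has $\theta=\lambda$, then $\Pi=\infty$.

*Proof:* If $\Pi<\infty$, an NE satisfies $\mathbf p\le\mathbf A\mathbf p+\Pi\mathbf u$. Thus $\mathbf p\le\Pi\mathbf p^0$ and $\omega_k\le\Pi w_k$. Since $c(rp,r\omega)\le rc(p,\omega)$ for $r\ge1$, we obtain $c_k=U_k(\omega_k)\le\Pi U_k(w_k)$. Lemma 1 gives the upper bound.

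Conversely, fix a type and $\omega\ge\sigma^2$. Let two links of this type interfere mutually with gain $\beta=(\omega-\sigma^2)/b(\omega)<1/a$. Both transmitting $b(\omega)$ is an NE, while $p^0=a\sigma^2/(1-a\beta)$. Hence
$$\frac{b(\omega)}{p^0}=1+\frac{b(\omega)-a\omega}{a\sigma^2}.$$
Add a third link of the same type that hears the first with gain $g$ and interferes with nobody. Its equilibrium cost is $U(\sigma^2+gb(\omega))$. For fixed $r>1$, we have $\mathrm{OPT}\le U(\sigma^2+grp^0)+O(1)$ as $g\to\infty$. Also $U(v)/v\to a/\theta$ as $v\to\infty$, because $x/s(x)$ is increasing. Letting $g\to\infty$ and then $r\downarrow1$ proves (13).

If $\theta=\lambda$, then $\bar x\downarrow a$ as $\omega\to\infty$, and $G(\bar x)$ grows like $(\bar x-a)^{-2}$. Hence $b-a\omega=G(\bar x)(\bar x-a)/\bar x\to\infty$. ∎

The cap also matters under a strict quality-of-service requirement. Take one type with $S\le1$, $\theta>\lambda$ and $P_{\max}=W=\infty$. Since $U(w)\ge\rho/(1-\lambda)+P_C+aw/\theta$, comparison with $c(aw,w)$ gives
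$$\Gamma^\star\le\Gamma(1)\le\frac{1-\lambda}{\theta-\lambda}.$$
For $\theta=0.99$ and $\lambda=0.5$, this is below $1.03$ at every noise level. In contrast, $b$ does not depend on $\sigma^2$ and exceeds $a\omega$ for small $\omega$, so $\Pi\to\infty$ as $\sigma^2\to0$.

## V. CONCLUSIONS

For static power control with minimum SINR requirements, the single-link formula (6) gives the worst-case loss of the best deterministic protocol using SINR feedback. For energy-delay costs, adding one cap to the best response attains this loss whenever it is finite. Under the assumptions of Theorem 2, a linear rule is optimal, and any smaller constant ratio takes linearly many message rounds. Time sharing, queue-dependent powers and geometrically constrained gains are outside this model, and their optimal ratios are not determined here.

## APPENDIX A: PROOF OF THEOREM 1(c)

Suppose an $h$-local protocol has ratio $C_0<C<\Gamma^\star$. Take the chain $(\tau_i,w_i)_{i=1}^n$ of Lemma 2, and fix $\varepsilon\in(0,1)$.

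*Construction.* Replace link $i$ by a *main stage* of $N_i$ links. After each main stage, insert $h$ single-link *relay stages*, of a type with $W=\infty$ and at level $h\sigma^2/\varepsilon$. No relays are needed when $h=0$. Let $\mathcal N_i$ be the network ending with main stage $i$ and its relays. By Lemma 3, we can choose $N_1,\dots,N_n$ successively so that
$$C_0\mathrm{OPT}(\mathcal N_i)\le CN_iU_i(w_i).$$

A walk with at most $h$ backward arcs that ends in main stage $i$, or earlier, stays within $\mathcal N_i$. All links up to that stage thus have the same views in $\mathcal N_i$ and $\mathcal N_n$. Let $J_i$ be a uniformly chosen link of main stage $i$, independent of the seed. In $\mathcal N_n$ we then have
$$\mathbb E\,c_{J_i}\le CU_i(w_i).\tag{14}$$

*Effect of the relays.* All costs in $\mathcal N_n$ are almost surely finite, so $p\ge a\omega$ at every link. At a relay, $p/p^0$ is therefore at least $1-\varepsilon/h$ times its mean over the preceding stage. Let $\bar r_i$ be the mean of $p/p^0$ in main stage $i$, with $\bar r_0=1$. Since $(1-\varepsilon/h)^h\ge1-\varepsilon$ for $h\ge1$, and trivially for $h=0$,
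$$\omega_{J_i}\ge I_i\big((1-\varepsilon)\bar r_{i-1},w_i\big).\tag{15}$$

*Averaging.* Put $r_i=\exp\mathbb E\ln(p_{J_i}/p^0_{J_i})\ge1$ and $r_0=1$. The convex function $c_i(e^\xi,\sigma_i^2)$ is finite somewhere and diverges as $\xi\to\infty$, so it grows at least linearly. By (14), $r_i$ is finite. The variable $\ln\bar r_i$ is integrable too, being at most the sum of $\ln(p/p^0)$ over its stage. Concavity of the logarithm gives $\mathbb E\ln\bar r_i\ge\ln r_i$.

The function $\ln I_i((1-\varepsilon)e^\zeta,w_i)$ is convex in $\zeta$. By geometric convexity and Property 2,
$$(\xi,\zeta)\mapsto c_i\big(e^\xi,I_i((1-\varepsilon)e^\zeta,w_i)\big)$$
is therefore convex, lower semicontinuous and nondecreasing in $\zeta$. Jensen's inequality, (14) and (15) yield
$$c_i\big(r_ia_iw_i,\ I_i((1-\varepsilon)r_{i-1},w_i)\big)\le CU_i(w_i),\qquad i=1,\dots,n.$$
By Properties 2 and 3, the $r_i$ are bounded independently of $\varepsilon$. A limit point as $\varepsilon\to0$ defines a fair allocation of the original chain. This contradicts Lemma 2. ∎

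## APPENDIX B: PROOF OF PROPOSITION 1

Since $\nu$ is nonincreasing, $\ln s(e^y)$ is concave. Thus $1/s(e^{\xi-\zeta})$ is log-convex. Sums and products of log-convex functions are log-convex, and
$$(s-\lambda)^{-1}=\sum_{n\ge0}\lambda^ns^{-n-1}.$$
The constraints on (2) are half-planes in $(\xi,\zeta)$. This proves geometric convexity.

We use the following result of Yates [6]. Let $T$ be a positive, monotone map with $T(\mu\mathbf p)<\mu T(\mathbf p)$ for all $\mu>1$. If $T(\mathbf p)\le\mathbf p$ for some $\mathbf p$, then $T$ has a unique fixed point. Its synchronous and totally asynchronous iterations converge to that point from every initial vector.

Algorithm 1 iterates $T_k(\mathbf p)=f_k(\omega_k(\mathbf p))$, where $f_k$ is positive and nondecreasing and $f_k(\omega)/\omega$ is nonincreasing. Since $\omega_k(\mathbf p)\le\omega_k(\mu\mathbf p)<\mu\omega_k(\mathbf p)$, the map has the required properties. The cap gives $T(r^\star\mathbf p^0)\le r^\star\mathbf p^0$.

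At the fixed point, $\mathbf p\le r^\star\mathbf p^0$, so $\omega_k=I_k(r^\star,v_k)$ with $v_k\le w_k$. Because $V_k(r^\star,v_k)<\infty$, the capped problem of link $k$ is feasible. By (9), its unique solution is $f_k(\omega_k)$, so the fixed point is an NE. Conversely, every NE has finite costs by (7), and is therefore a fixed point. The ratio equals $\Gamma^\star$ by Theorem 1. ∎

## APPENDIX C: PROOF OF THEOREM 2(a)

*Lemma 4:* For a type as in Theorem 2, let $d=\rho/(1-\lambda)$ in the exponential case and $d=0$ in the Shannon case. Then $U(\omega)\ge a\omega/\lambda+d$. If $p=a(\omega+t\sigma^2)$ with $t>0$, then
$$\frac{a\omega}{\lambda}\Big(1+\frac{\kappa_\tau}t\Big)\le c(p,\omega)\le\frac p\lambda\Big(1+\frac{\kappa_\tau}t\Big)+d.\tag{16}$$

*Proof:* Let $x=p/\omega>a$ and $S_0'=S'(\gamma_0)$. Concavity gives $p/s(x)\ge a\omega/\lambda$. The delay term is at least $d$, which proves the bound on $U$. Also,
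$$s(x)-\lambda\le s'(a)\,at\sigma^2/\omega,\qquad a^2s'(a)=\gamma_0^2S_0'/\alpha.$$
These give the left inequality in (16).

By (1), $1/\gamma_0-1/\gamma=t\sigma^2/(\alpha p)$. Hence
$$\frac{\rho}{S_0'(\gamma-\gamma_0)}=\frac{\kappa_\tau p}{\lambda t}-\frac{\rho}{S_0'\gamma_0}.\tag{17}$$
We claim that
$$\frac\rho{S(\gamma)-\lambda}\le\frac{\kappa_\tau p}{\lambda t}+d-\frac\rho\lambda.\tag{18}$$

In the exponential case, apply $1/(1-e^{-v})\le1/v+1$ with $v=\delta(\gamma-\gamma_0)$. The delay term is at most the left side of (17) plus $d$. Since $S_0'\gamma_0\le\lambda$, (18) follows.

In the Shannon case, apply $1/\ln(1+v)\le1/v+1/2$ with $v=(\gamma-\gamma_0)/(1+\gamma_0)$. The delay term is at most the left side of (17) plus $\rho/(2B)$. The same inequality at $v=\gamma_0$ gives $1/(S_0'\gamma_0)-1/(2B)\ge1/\lambda$, and (18) follows again.

Finally, the energy term is at most $(p+P_C)/\lambda$, and $P_C\le\rho$. ∎

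The iteration (12) is affine with matrix $\mathbf A$, so it converges. Its limit is at most $(1+\sqrt\kappa)\mathbf p^0$. Lemma 4 with $t=\sqrt{\kappa_k}$ gives
$$c_k\le(1+\sqrt\kappa)^2\frac{a_kw_k}{\lambda_k}+d_k\le(1+\sqrt\kappa)^2U_k(w_k).\qquad∎$$

## APPENDIX D: PROOF OF THEOREM 2(b)

We may assume $C\ge1$. Choose a type with $Q=(1+\sqrt{\kappa_\tau})^2>C$. Choose $\varepsilon\in(0,1)$ and then $L\ge\max\{2,2\kappa_\tau/\varepsilon^2\}$ so that $C'=C(1+\varepsilon)^5$ satisfies
$$\frac{C'}{Q(L-1)}<\frac1L.\tag{19}$$

Let $\mathcal L_n$ be the chain of links $1,\dots,n$ of this type, with levels $w_k=q_k\sigma^2$, where $q_1=1$ and $q_k=Lk$ for $k\ge2$. For an allocation with finite costs, put
$$r_k=\frac{p_k}{p_k^0}\ge1,\qquad t_k=\frac{p_k-a\omega_k}{a\sigma^2}>0,\qquad \hat c_k=\frac{\lambda c_k}{a\sigma^2}.$$
With $r_0=1$, these satisfy
$$\omega_k/\sigma^2=1+(q_k-1)r_{k-1}=q_kr_k-t_k.\tag{20}$$

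*Step 1: The centralized cost.* On $\mathcal L_n$, choose $r_k=1+\varepsilon k/n$. Then $t_k=(q_k-1)(r_k-r_{k-1})+r_k-1\ge q_k\varepsilon/n$. By (16),
$$\sum_{k\le n}\hat c_k\le(1+\varepsilon)\sum_{k\le n}\Big(q_k+\frac{\kappa_\tau n}\varepsilon\Big)+O(n)\le(1+\varepsilon)^3\frac{Ln^2}2$$
for all $n\ge n_1$, where $n_1\ge1$ is independent of $h$ and $K$.

*Step 2: Bounds on the protocol.* Let $m=\max\{n_1,\lceil h/\varepsilon\rceil\}$ and $N=\lfloor K/4\rfloor$. It suffices to bound $(N+1)/(m+1)$ by a constant, so assume $N>m$.

Run the protocol on $\mathcal L_K$, and put $Z_n=\sum_{k\le n}\mathbb E\hat c_k$. For $m\le n\le2N$ we have $n+h\le(1+\varepsilon)n\le K$. The first $n$ links have the same views in $\mathcal L_K$ and $\mathcal L_{n+h}$, so Step 1 gives
$$Z_n\le C'Ln^2/2,\qquad m\le n\le2N.\tag{21}$$
In particular, some $\ell\in\{N,\dots,2N-1\}$ has $\mathbb E\hat c_{\ell+1}\le2C'LN$. By (16) and (20), $\hat c_{\ell+1}\ge(q_{\ell+1}-1)r_\ell\ge LNr_\ell$. Therefore
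$$\mathbb E\ln r_\ell\le\ln(2C').\tag{22}$$

*Step 3: A telescoping inequality.* Fix $k\ge2$ and put $z=(1+t_k)/r_k$. We have $q_kr_k-t_k\ge r_k(q_k-z)$ and $(1+t_k)(1+\kappa_\tau/t_k)\ge Q$. Hence (16) gives
$$\frac{\hat c_k}Q\ge\frac{q_k}z-1\ge q_k-1-q_k(z-1).$$
The first inequality is trivial if $z>q_k$, and the second uses $1/z\ge2-z$. By (20),
$$z-1=(q_k-1)\Big(1-\frac{r_{k-1}}{r_k}\Big)\le(q_k-1)\ln\frac{r_k}{r_{k-1}}.$$
Combining these,
$$\frac{\hat c_k}{Q\,q_k(q_k-1)}\ge\frac1{q_k}-\ln\frac{r_k}{r_{k-1}}.\tag{23}$$

*Step 4: Summation.* Let $H=\sum_{m<k\le\ell}1/k$. Summation by parts, (21), and $k^{-2}-(k+1)^{-2}\le2k^{-3}$ give
$$\sum_{m<k\le\ell}\frac{\mathbb E\hat c_k}{k^2}\le\frac{Z_\ell}{\ell^2}+\sum_{m<k<\ell}\frac{2Z_k}{k^3}\le C'L\Big(H+\frac12\Big).$$
Sum (23) over $m<k\le\ell$ and take expectations. Using $q_k(q_k-1)\ge L(L-1)k^2$, $r_m\ge1$ and (22), we obtain
$$\frac{C'(H+1/2)}{Q(L-1)}\ge\frac HL-\ln(2C').$$
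By (19), $H$ is bounded independently of $h$ and $K$. Since $H\ge\ln((N+1)/(m+1))$, we conclude that $K$ is at most a constant times $h+1$. ∎
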